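\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Vc}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{{\sf KL}}

\title{Structured Dynamic Pricing under Drift:\\ Sharp Regret Rates in the Global Shrinkage Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm prices a product in $L$ customer segments over $T$ periods. Preferences are linked across segments by a spatial autoregression, and the price sensitivity and covariate effects drift with total variations at most $C_\beta$ and $C_\mu$. Bhuyan et al.\ (2023) introduced this model and stated a regret of order $\sqrt T$ for constant budgets. We show that no policy attains that rate, and we find the correct one. For fixed $L$, dimension and auto-correlation, the minimax regret is, up to logarithms,
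\[
\sqrt T+\min(C_\beta,C_\mu)^{2/5}\,T^{3/5}+\max(C_\beta,C_\mu)^{2/3}\,T^{1/3}.
\]
The best earlier guarantees for a drifting price sensitivity are of order $T^{2/3}$ under such budgets. Our main theorem is an oracle inequality for a policy that knows none of the budgets. With constant budgets, arbitrary covariates and $n$ customers per segment and period, its leading term is $n(LT)^{3/5}$ up to logarithms. This term is optimal in $n$, $L$ and $T$, and is free of the covariate dimension. Policies that treat the segments separately lose a factor $L^{2/5}$.
\end{abstract}

\section{Introduction}

Online sellers can revise their prices in every period and in every customer segment. The demand they face is unknown, and it keeps changing while they learn it. A seller must therefore decide how much to experiment with prices, how fast to forget old sales, and how to share information between segments.

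We study these questions in the global shrinkage model of \citet{B23}. In period $t=1,\dots,T$ the firm shows a price $p_{lt}$ to $n_{lt}\in\{1,\dots,n\}$ customers of segment $l=1,\dots,L$. It then observes the fraction $Y_{lt}$ of them who buy. Its aim is to maximize the expectation of $\sum_{l,t}n_{lt}p_{lt}Y_{lt}$. We call a pair $(l,t)$ a \emph{cell} and write $M=LT\ge2$ for the number of cells.

\subsection{Longitudinal Probit Set-up}

Customer $i$ of cell $(l,t)$ buys when the utility
\begin{equation}\label{eq:utility}
U_{lti}=\alpha_{lt}+(\bm z_{lt}'\bm\beta_t)\,p_{lt}+\bm x_{lt}'\bm\mu_t+\sigma Z_{lti}
\end{equation}
is positive. The $Z_{lti}$ are independent standard normal variables. The covariates $\bm x_{lt}\in\mathbb R^d$ and $\bm z_{lt}\in\mathbb R^k$ are observed before the $L$ prices of the period are set. The model of \citet{B23} is the case $k=1$, $z_{lt}\equiv1$, which we call the \emph{scalar model}. We allow general $k$ in order to cover feature-dependent price sensitivities as well.

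\subsection{SAR Structure and Variation Budgets}

The unobserved preferences follow a spatial autoregressive (SAR) model on a network $\bm W$:
\[
\bm\alpha_t=\tau(\bm I-\rho_t\bm W)^{-1}\bm\zeta_t ,
\]
where the $\bm\zeta_t\sim N_L(\bm 0,\bm I)$ are independent over time and independent of the $Z_{lti}$. Integrating them out, the purchase probability at price $p$ is $\Phi(a_{lt}+b_{lt}p)$, where
\[
a_{lt}=\frac{\bm x_{lt}'\bm\mu_t}{V_l(\rho_t)},\qquad
b_{lt}=\frac{\bm z_{lt}'\bm\beta_t}{V_l(\rho_t)},\qquad
V_l(\rho)^2=\sigma^2+\tau^2\|\bm e_l'(\bm I-\rho\bm W)^{-1}\|^2 .
\]
With $r_{lt}(p)=p\,\Phi(a_{lt}+b_{lt}p)$, the regret of a possibly randomized policy is
\begin{equation}\label{eq:regret}
\Reg=\E\sum_{l,t}n_{lt}\Big\{\max_{p\ge0}r_{lt}(p)-r_{lt}(p_{lt})\Big\}.
\end{equation}
This is the quantity analyzed in the proof of the main theorem of \citet{B23}. Their introduction uses an oracle that also sees $\bm\alpha_t$. That oracle earns at least as much, so our lower bounds apply to it too. Drift is limited by the budgets
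\begin{equation}\label{eq:budgets}
\sum_{t<T}\|\bm\beta_{t+1}-\bm\beta_t\|\le C_\beta,\qquad
\sum_{t<T}\|\bm\mu_{t+1}-\bm\mu_t\|\le C_\mu,\qquad
\sum_{t<T}|\rho_{t+1}-\rho_t|\le C_\rho .
\end{equation}
We write $C_{\min}=\min(C_\beta,C_\mu)$ and $C_{\max}=\max(C_\beta,C_\mu)$.

\subsection{Contributions and Related Work}

Theorem 3.1 of \citet{B23} states that greedy pricing with projected stochastic gradient descent (PSGD) has regret $O(\sqrt T)$ when the budgets are constant. This is incorrect: Theorem~\ref{thm:lower} shows that every policy has worst-case regret of order at least $T^{3/5}$. Section~\ref{sec:unpooled} locates the faulty step.

Our main result, Theorem~\ref{thm:main}, replaces that theorem. It bounds the regret of a new policy by how well the parameter path can be approximated with piecewise constant paths. In the scalar model it gives, up to logarithms and without knowledge of the budgets,
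\begin{equation}\label{eq:headline}
\Reg\ \lesssim\ n\Big\{\sqrt{LT}+(C_\beta+C_\rho)^{2/5}(LT)^{3/5}+dL+L\,d^{2/3}(C_\beta+C_\rho+C_\mu)^{2/3}T^{1/3}\Big\}.
\end{equation}
The dimension $d$ and the drift of $\bm\mu_t$ enter only through terms of order at most $T^{1/3}$. Corollary~\ref{cor:minimax} gives the minimax rate jointly in $T$, $C_\beta$ and $C_\mu$. Proposition~\ref{prop:unpooled} measures the gain from pooling the segments. Four lines of work are related to ours.

\begin{description}[leftmargin=*]
\item[1) Pricing with a drifting price sensitivity.]
\citet{KZ17} obtained the rate $T^{2/3}$ for linear demand under a budget on \emph{quadratic} variation. The closest work, and the strongest we know of, is \citet{JZ26}. For one segment with i.i.d.\ covariates and generalized linear demand, they adaptively attain $\tilde O(\sqrt{dST}\wedge\{\sqrt{dT}+(d\Vc)^{1/3}T^{2/3}\})$. Here $S$ is the number of stationary pieces and $\Vc$ is a design-adjusted quadratic variation. This is optimal over the classes defined by $S$ and $\Vc$, but under constant budgets \eqref{eq:budgets} it gives only $T^{2/3}$. Our oracle inequality yields both of their rates and lowers that exponent to $3/5$ (Remark~\ref{rem:JZ}).

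\item[2) Drift with a known price sensitivity.]
When the price coefficient is known, no experimentation is needed. \citet{J17} analyzed gradient methods in this case, and \citet{BXW23} obtained the rate $C_\mu^{2/3}T^{1/3}$. By \eqref{eq:headline}, the cost of drift in $\bm\mu_t$ keeps this form when the sensitivity is unknown and moving. For this part we use the reduction from total variation to interval regret of \citet{BZW21}. Noiseless valuations lead to different rates \citep{FR26}.

\item[3) Contextual pricing and dimension.]
For stationary demand with feature-dependent sensitivity the optimal rate is $\sqrt{dT}$ \citep{XW24}. \citet{CDFW24} obtain a dimension-free rate for stationary linear demand over long horizons. The idea of learning the price coefficient from price shocks, separately from the covariate effects, appears in \citet{NSW19}.

\item[4) Non-stationary bandits.]
Randomly scheduled exploration on many time scales is due to \citet{AGO19} and \citet{CLLW19}; see also \citet{WL21}. \citet{JZ26} combine it with likelihood ratio tests and restarts. We borrow the schedule and this type of test. We test only the slope, never restart, and let the number of past rejections set the exploration rate. For strongly convex bandit optimization with path length $P$, \citet{L25} give a lower bound of order $P^{2/5}T^{3/5}$ and an upper bound of order $P^{1/3}T^{2/3}$. We know of no earlier pricing policy that attains the exponent $3/5$.
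\end{description}

\section{Proposed Algorithm}

\subsection{Assumptions}

\begin{description}
\item[\texttt{Assumption A.}] $\|\bm W\|_{\rm op}\le1$ and $0\le\rho_t\le1-\varepsilon$ for some $\varepsilon\in(0,1]$. Also $\sigma,\tau>0$.
\item[\texttt{Assumption B.}] $\|\bm x_{lt}\|\le1$, $\|\bm z_{lt}\|\le1$ and $\|\bm\mu_t\|\le R$. The $\bm\beta_t$ lie in a compact convex set $\Theta_\beta$. Each $\bm\beta\in\Theta_\beta$ satisfies $\|\bm\beta\|\le R$ and $\bm z'\bm\beta\le-c_\beta<0$ for all possible covariate values $\bm z$. In the scalar model, $\Theta_\beta=[-R,-c_\beta]$ with $c_\beta<R$.
\item[\texttt{Assumption C.}] The parameter sequences and the $n_{lt}$ are deterministic. The $\bm z_{lt}$ are independent of each other and of the noise, with an unknown law that depends only on $l$. Each $\bm x_{lt}$ is an arbitrary function of $(l,t,\bm z_{lt})$.
\end{description}

The bound on $\bm W$ is a normalization, since its norm can be absorbed into $\rho_t$. In the scalar model, Assumption C allows any fixed sequence $\bm x_{lt}$. The firm knows $T$, $\bm W$, $\Theta_\beta$ and the constants $\sigma,\tau,\varepsilon,R,c_\beta$. Put
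\[
\bar V=\sqrt{\sigma^2+\tau^2/\varepsilon^2},\qquad B=R/\sigma,\qquad b_*=c_\beta/\bar V,\qquad \psi=\Phi/\phi,\qquad P=\psi(B)/b_* .
\]
Prices are taken from $[0,p_{\max}]$ for a fixed $p_{\max}\ge P+1$. The letters $c$ and $C$ denote positive constants that depend only on $(\sigma,\tau,\varepsilon,R,c_\beta,p_{\max})$. We write $J=\lceil\log_2M\rceil$ and $\bar d=d+k$.

\begin{proposition}\label{prop:net}
We have $\sigma\le V_l(\rho)\le\bar V$ and $|V_l(\rho)-V_l(\tilde\rho)|\le\tau\varepsilon^{-2}|\rho-\tilde\rho|$. For fixed prices and covariates in period $t$, and all $\bm v\in\mathbb R^L$,
\[
\E\exp\Big\{\sum_lv_l(Y_{lt}-\E Y_{lt})\Big\}\le e^{\nu^2\|\bm v\|^2/2},\qquad \nu^2=\frac14+\frac{\tau^2}{\sigma^2\varepsilon^2}.
\]
\end{proposition}

In particular $|a_{lt}|\le B$ and $-B\le b_{lt}\le-b_*$.

\subsection{Reparameterization}

The policy uses two descriptions of demand. The first is local to a segment. With $\bm w_{lt}(p)=(\bm x_{lt},p\bm z_{lt})$ and $\bm\theta_{lt}=(\bm\mu_t,\bm\beta_t)/V_l(\rho_t)$, the \emph{level} $a_{lt}+b_{lt}p$ equals $\bm w_{lt}(p)'\bm\theta_{lt}$. The vector $\bm\theta_{lt}$ lies in the compact convex set
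\[
\mathcal K=\{\bm m\in\mathbb R^d:\|\bm m\|\le B\}\times\{s\bm\beta:0\le s\le1/\sigma,\ \bm\beta\in\Theta_\beta\}.
\]
The second is shared by all segments. The \emph{slope} $b_{lt}$ equals $h_{\bm\beta_t,\rho_t}(l,\bm z_{lt})$, where
\[
h_{\bm\beta,\rho}(l,\bm z)=\bm z'\bm\beta/V_l(\rho),\qquad
\Hc=\{h_{\bm\beta,\rho}:\bm\beta\in\Theta_\beta,\ 0\le\rho\le1-\varepsilon\}.
\]
Because of the SAR structure, $\Hc$ has only $k+1$ parameters, whatever $L$ and $d$ are. We use the seminorm $\|h\|^2=L^{-1}\sum_l\E\, h(l,\bm z_{l1})^2$.

Both descriptions are fitted with the matching loss of the probit link \citep{AHW95},
\[
\ell(v,y)=G(v)-yv,\qquad G(v)=v\Phi(v)+\phi(v),\qquad G'=\Phi .
\]
All arguments of $G$ below lie in $[-B(P+2),B(P+2)]$. On this interval $G''=\phi$ is bounded below, so for some constant $c_0\in(0,1]$,
\begin{equation}\label{eq:breg}
c_0(v-u)^2\le D(v,u):=G(v)-G(u)-\Phi(u)(v-u)\le(v-u)^2 .
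\end{equation}

\subsection{Optimal Pricing}

\begin{proposition}\label{prop:price}
The function $F_{lt}(p)=-b_{lt}p-\psi(a_{lt}+b_{lt}p)$ is strictly increasing, and $F_{lt}(0)<0\le F_{lt}(P)$. Its root $p^*_{lt}$ maximizes $r_{lt}$. For $p\in[0,p_{\max}]$,
\[
c\,(p-p_{lt}^*)^2\le r_{lt}(p^*_{lt})-r_{lt}(p)\le C\,F_{lt}(p)^2 .
\]
\end{proposition}

To make $F_{lt}(p)$ small, the firm needs the slope, and it needs the level only at the price $p$ that it actually posts. Ordinary sales reveal that level, so only the slope calls for experiments. Given estimates $\hat{\bm\theta}_{lt}\in\mathcal K$ and $\hat h_t\in\Hc$, we define the \emph{base price} $\bar p_{lt}$ by
\begin{equation}\label{eq:base}
-\hat h_t(l,\bm z_{lt})\,\bar p_{lt}-\psi\big(\bm w_{lt}(\bar p_{lt})'\hat{\bm\theta}_{lt}\big)=0 .
\end{equation}
The left side is strictly increasing in the price, negative at $0$ and nonnegative at $P$. Hence $\bar p_{lt}\in(0,P]$ is well defined. Put $\hat u_{lt}=\bm w_{lt}(\bar p_{lt})'\hat{\bm\theta}_{lt}$ and $u_{lt}=a_{lt}+b_{lt}\bar p_{lt}$. Subtracting \eqref{eq:base} from $F_{lt}(\bar p_{lt})$, and using that $\psi$ is Lipschitz on bounded sets, we get
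\begin{equation}\label{eq:split}
r_{lt}(p^*_{lt})-r_{lt}(\bar p_{lt})\le C\big\{(\hat u_{lt}-u_{lt})^2+(\hat h_t(l,\bm z_{lt})-b_{lt})^2\big\}.
\end{equation}

\subsection{Proposed Pricing Policy}

\paragraph{Learning the level.} Each segment runs its own copy of Follow-the-Leading-History (FLH) on $\mathcal K$, with Online Newton Step experts. We use only the following guarantee \citep{HS09,HAK07}. Let $f_1,\dots,f_T$ be $\alpha_0$-exp-concave functions, with gradient norms at most $G_0$, on a compact convex subset of $\mathbb R^{d'}$ of diameter at most $D_0$. Then FLH computes points $\hat{\bm\theta}_t$ of the set from $f_1,\dots,f_{t-1}$ such that, for every interval $I$ and every $\bm\theta$ in the set,
\begin{equation}\label{eq:flh}
\sum_{t\in I}\{f_t(\hat{\bm\theta}_t)-f_t(\bm\theta)\}\le C(\alpha_0,G_0,D_0)\,d'\log(2T).
\end{equation}

\paragraph{Auditing the slope.} For each scale $j=1,\dots,J$ let
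\[
m_j=\lceil2^j/L\rceil,\qquad \omega_j=\frac{Lm_j}{2^j}\in[1,L],\qquad \pi_j=\frac1{2J\omega_j},\qquad s_j=\pi_jLm_j=\frac{2^j}{2J}.
\]
Cut $\{1,\dots,T\}$ into consecutive \emph{$j$-blocks} of $m_j$ periods, followed by at most one shorter \emph{leftover} interval. Blocks of different scales count as different blocks even when they coincide as sets.

Every cell receives an independent label $g_{lt}$. The label is $0$ with probability $1/2$, is $j$ with probability $\pi_j$, and is blank otherwise. Cells labeled $0$ train the level. The cells labeled $j$ in a $j$-block $I$ form a set $\mathcal C_I$ of expected size $s_j$. To \emph{audit} $I$ is to post $\bar p_{lt}+1$ on $\mathcal C_I$ and to compute
\begin{equation}\label{eq:audit}
\Lc_I(h)=\sum_{(l,t)\in\mathcal C_I}\ell\big(\hat u_{lt}+h(l,\bm z_{lt}),\,Y^+_{lt}\big),\qquad \tilde h_I\in\arg\min_{h\in\Hc}\Lc_I(h).
\end{equation}
Here $Y_{lt}^+$ is the fraction of customers who buy at the price $\bar p_{lt}+1$. For each $\rho$, the minimization is a convex problem in $\bm\beta$. Finally, let
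\[
\lambda=C_\lambda kJ,\qquad \gamma(K)=\min\Big\{\frac1L,\sqrt{\frac{\lambda(K+1)}M}\Big\}.
\]
The constant $C_\lambda\ge1$ and the threshold $\Gamma$ in Algorithm~\ref{alg} are fixed in the proof of Lemma~\ref{lem:test}.

\begin{algorithm}[ht]
\caption{Pricing with slope audits}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize} any $\hat h\in\Hc$, and counters $K_1=\dots=K_J=0$.
\FOR{$t=1,\dots,T$}
\STATE 1. For each $j$, if a $j$-block starts at $t$, choose to audit it with probability $\omega_j\gamma(K_j)$.
\STATE 2. Set $\hat h_t=\hat h$. Observe the covariates, compute $\bar p_{lt}$ from \eqref{eq:base}, and draw the labels.
\STATE 3. Post $\bar p_{lt}+1$ if $(l,t)\in\mathcal C_I$ for an audited block $I$. Otherwise post $\bar p_{lt}$.
\STATE 4. Give the learner of segment $l$ the loss $\bm\theta\mapsto\one\{g_{lt}=0\}\,\ell(\bm w_{lt}(\bar p_{lt})'\bm\theta,Y_{lt})$.
\STATE 5. For $j=1,\dots,J$ in turn: if an audited $j$-block $I$ ends at $t$ and $\Lc_I(\hat h)-\Lc_I(\tilde h_I)>\Gamma\lambda$, make an \emph{update}, that is, set $\hat h=\tilde h_I$ and increase $K_j$ by one.
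\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\subsection{Upper Bound for the Proposed Policy}

An \emph{$(S,S')$-approximation} is a deterministic sequence $(\bm\beta^\circ_t,\rho^\circ_t,\bm\mu^\circ_t)$ obeying Assumptions A and B, in which $(\bm\beta_t^\circ,\rho_t^\circ)$ has at most $S$ constant pieces and $\bm\mu_t^\circ$ has at most $S'$. Let $a^\circ_{lt}$ and $b^\circ_{lt}$ be its intercepts and slopes. Its error is
\[
\Ac=\E\sum_{l,t}\big\{(a_{lt}-a^\circ_{lt})^2+(b_{lt}-b^\circ_{lt})^2\big\}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions A--C, Algorithm~\ref{alg} satisfies, for all $S,S'\ge1$ and every $(S,S')$-approximation,
\[
\Reg\le C\,nJ^5\Big\{\sqrt{kS\,LT}+\bar dL(S+S')+\Ac\Big\}.
\]
\end{theorem}

The approximation error is not multiplied by the inverse of an exploration rate, and neither $d$ nor $S'$ appears under the square root. These two features produce the improved rates.

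For $q>0$, the $q$-variation of a sequence $(\bm v_t)$ is the supremum of $\sum_i\|\bm v_{t_{i+1}}-\bm v_{t_i}\|^q$ over $t_1<t_2<\cdots$. The case $q=1$ is total variation.

\begin{corollary}\label{cor:q}
Let $\Vc$ and $\Vc'$ be the $q$-variations of $(\bm\beta_t,\rho_t)$ and of $\bm\mu_t$. Simultaneously for all $q>0$, Algorithm~\ref{alg} satisfies
\[
\Reg\le CnJ^5\Big\{\sqrt{kLT}+(k\Vc)^{\frac2{4+q}}(LT)^{\frac{2+q}{4+q}}+\bar dL+L\big(\bar d(\Vc+\Vc')\big)^{\frac2{2+q}}T^{\frac q{2+q}}\Big\}.
\]
\end{corollary}

Taking $q=k=1$ gives \eqref{eq:headline}. For example, fix $n$, $L$ and $d$, and let $\beta_t$ and $\rho_t$ be constant but unknown. Then the regret remains $\tilde O(\sqrt T)$ for $C_\mu$ as large as $T^{1/4}$.

\begin{remark}\label{rem:JZ}
Take $L=n=1$, $\bm x=\bm z$ and constant $\rho$, and recall that $\Reg\le CT$ always holds. Theorem~\ref{thm:main} with $\Ac=0$ gives $\tilde O(\sqrt{dST})$ for $S$ stationary pieces. The case $q=2$ gives $\tilde O(\sqrt{dT}+(d(\Vc+\Vc'))^{1/3}T^{2/3})$, and its proof is unchanged if parameters are measured in the seminorm $\{\E(\bm z'\bm v)^2\}^{1/2}$. These are the two rates of \citet{JZ26}. Every $q<2$ gives a smaller exponent than $2/3$.

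The upper bound uses only three properties of the link: it is a smooth distribution function, its density takes values in $(0,1]$, and $\psi$ is increasing. The bound therefore also holds for one segment with logistic purchase probabilities, where $V_l\equiv1$, $\psi(v)=1+e^v$ and $G(v)=\log(1+e^v)$. That model is covered by \citet{JZ26}. They also allow unbounded responses and a prescribed price interval, which we do not treat.
\end{remark}

\subsection{Lower Bound for Arbitrary Policies}

\begin{theorem}\label{thm:lower}
Consider the scalar model with $n_{lt}\equiv n$, any $\bm W$ and any known constant $\rho$ obeying Assumption A. Let $C_{\max}\le T/\sqrt L$. There are covariates for which every policy has, under some parameter sequence obeying \eqref{eq:budgets},
\[
\Reg\ge c\,n\Big\{\sqrt{LT}+C_{\min}^{2/5}(LT)^{3/5}+C_{\max}^{2/3}(LT)^{1/3}\Big\}.
\]
\end{theorem}

Even without drift, this strengthens the lower bound $\sqrt T(1+\log(nL))$ of \citet{B23}. Suppose that $C_\beta=C_\mu=1$, $C_\rho\le1$ and $T\ge L^{3/2}d^{5/2}$. Then the theorem and \eqref{eq:headline} show that the minimax regret is $n(LT)^{3/5}$ up to logarithms. For general budgets we have the following.

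\begin{corollary}\label{cor:minimax}
Consider the scalar model with $n_{lt}\equiv n$, and let $C_\rho\le C_{\min}\le C_{\max}\le T/\sqrt L$. Up to logarithmic factors and constants depending on $L$ and $d$, the minimax regret over all covariates and all parameter sequences obeying \eqref{eq:budgets} is
\[
n\big\{\sqrt T+C_{\min}^{2/5}T^{3/5}+C_{\max}^{2/3}T^{1/3}\big\}.
\]
\end{corollary}

Algorithm~\ref{alg} attains this rate when $C_\beta\le C_\mu$. When $C_\mu<C_\beta$ we use a second policy, which is given $C_\mu$ and experiments on the intercept.

\subsection{Sub-optimality of Unpooled Policies}\label{sec:unpooled}

Call a policy \emph{unpooled} if the prices of each segment depend only on the data of that segment and on independent randomization.

\begin{proposition}\label{prop:unpooled}
In the setting of Theorem~\ref{thm:lower}, the worst-case regret of every unpooled policy is at least $c\,nL\{\sqrt T+C_{\min}^{2/5}T^{3/5}\}$.
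\end{proposition}

The PSGD policy of \citet{B23} is unpooled. With unit budgets its worst-case regret is thus at least $cnLT^{3/5}$, whereas their Theorem 3.1 with step sizes $t^{-1/2}$ would give $O(\sqrt T)$. The last display in the proof of their Lemma B.1 equates the squared error of the level at the posted price with the sum of the squared errors of its two components. This drops a cross term. The two errors can cancel, and then the level is right while the slope and the price are wrong.

\section{Outline of the Proofs}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

By \eqref{eq:split}, we must bound the level error, the slope error and the number of marked-up cells. The first follows from \eqref{eq:flh}.

\begin{lemma}\label{lem:level}
Run FLH on a compact convex set in $\mathbb R^{d'}$, with the set and the features $\bm w_t$ bounded by constants. Suppose that, once $\bm w_t$ and a level $u_t$ are determined, period $t$ is selected by an independent draw with probability $\pi$. A selected period gives the loss $\ell(\bm w_t'\bm\theta,Y_t)$, where $Y_t\in[0,1]$ has conditional mean $\Phi(u_t)$. Other periods give zero loss. Assume that $u_t$ and all $\bm w_t'\bm\theta$ lie in the range of \eqref{eq:breg}. Then, for every deterministic sequence $\bm\theta^\circ_t$ in the set with at most $N$ constant pieces,
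\[
\E\sum_t(\bm w_t'\hat{\bm\theta}_t-u_t)^2\le C\Big\{\frac{d'NJ}\pi+\E\sum_t(\bm w_t'\bm\theta_t^\circ-u_t)^2\Big\}.
\]
\end{lemma}

Fix an $(S,S')$-approximation and put $h_t^\circ=h_{\bm\beta^\circ_t,\rho^\circ_t}$. An audit of cell $(l,t)$ fits a model in which $h^\circ_t$ misses the true level by
\[
e_{lt}=(\hat u_{lt}+b^\circ_{lt})-(u_{lt}+b_{lt}).
\]
Apply the lemma in each segment with $\pi=1/2$ and $N=S+S'$. Writing $Q=\E\sum_{l,t}e_{lt}^2$, we obtain
\begin{equation}\label{eq:Q}
\E\sum_{l,t}(\hat u_{lt}-u_{lt})^2+Q\le C\{\bar dL(S+S')J+\Ac\}.
\end{equation}

The utilities \eqref{eq:utility} define $Y^+_{lt}$ whether or not the mark-up is posted. So \eqref{eq:audit} makes sense for every block, audited or not. The \emph{turn} of a $j$-block is the moment at which Step 5 reaches scale $j$ in the last period of the block. We say that a block $I$
\begin{itemize}[nosep]
\item \emph{fails} if $\Lc_I(\hat h)-\Lc_I(\tilde h_I)>\Gamma\lambda$ for the estimate $\hat h$ held at its turn;
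\item is \emph{split} if $h_t^\circ$ is not constant on $I$;
\item is \emph{biased} if $\sum_{\mathcal C_I}e_{lt}^2>\lambda$;
\item is \emph{clean} if it is neither split nor biased.
\end{itemize}
Updates correspond exactly to audited blocks that fail.

\begin{lemma}\label{lem:test}
There are constants $C_\lambda,\Gamma,\kappa_1$ and $\kappa_2\ge B^2$, and an event $\Omega$ with $\Prob(\Omega)\ge1-1/M$, on which the following holds. Let $I$ be a clean $j$-block, let $h^\circ$ be the value of $h_t^\circ$ on $I$, and let $\hat h$ be the estimate at its turn.
\begin{enumerate}[label=(\roman*),nosep]
\item $s_j\|\tilde h_I-h^\circ\|^2\le\kappa_1\lambda$.
\item If $I$ fails, then $s_j\|\hat h-h^\circ\|^2>\kappa_1\lambda$.
\item If $s_j\|\hat h-h^\circ\|^2>\kappa_2\lambda$, then $I$ fails.
\end{enumerate}
\end{lemma}

Thus an update from a clean block improves the estimate. An update from a biased block may spoil it, and the repair costs roughly $\lambda/\gamma$. But only about $\gamma Q/\lambda$ biased blocks are audited, so $\gamma$ cancels and the total damage is of order $Q$. The next two lemmas make this precise. Let $K$ be the largest final value of the counters, and put
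\[
\chi=\frac{K+1}{\gamma(K)}=\max\Big\{L(K+1),\sqrt{M(K+1)/\lambda}\Big\},\qquad
\Lambda=J\sqrt{kSM}+kLSJ^2+Q .
\]

\begin{lemma}\label{lem:count}
We have $\lambda\,\E\chi\le C\Lambda$, and the expected number of marked-up cells is at most $C\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:track}
We have $\E\sum_tL\|\hat h_t-h_t^\circ\|^2\le CJ^3\Lambda$.
\end{lemma}

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}

We use the uninformative prices of \citet{BR12} on successive stretches of time, as \citet{KZ17} do. On each of $S$ stretches, nature may tilt the demand curve about the optimal price by an amount $\Delta\asymp(S/M)^{1/4}$. Detecting the tilt and ignoring it both cost about $n\sqrt{M/S}$. Having more customers in a cell does not help, because they all share the shock $\alpha_{lt}$. A tilt moves both $\beta$ and $\bm\mu$, so $S\Delta$ is limited by $C_{\min}$. Moving only one of the two parameters gives the term in $C_{\max}$.

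\section{Discussion and Future Work}

Under total variation budgets, the regret of pricing with an unknown, drifting sensitivity grows as $T^{3/5}$. The expensive part of the problem is the slope. The SAR structure lets all segments share the cost of learning it, while the level can be tracked locally from ordinary sales.

Several questions remain open. We have not optimized the logarithmic factor, and our bounds on the $T^{1/3}$ term do not match in $L$ and $d$. The policy for $C_\mu<C_\beta$ is not adaptive. Finally, we have no lower bound in terms of $C_\rho$. Since $\rho_t$ also affects the covariance of the sales, it may be possible to track it without price experiments.

\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:main} proves the two theorems and the four lemmas. Appendix~\ref{app:other} proves the propositions and corollaries. The proofs of Propositions~\ref{prop:net} and~\ref{prop:price} use no other result of the paper.

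\section{Detailed Proofs of Theorems~\ref{thm:main} and~\ref{thm:lower}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

A marked-up cell loses at most $nP$. Every other cell is covered by \eqref{eq:split}. Since $\hat h_t$ is independent of the covariates of period $t$,
\[
\E\sum_{l,t}(\hat h_t(l,\bm z_{lt})-b_{lt})^2\le2\,\E\sum_tL\|\hat h_t-h_t^\circ\|^2+2\Ac .
\]
Lemmas~\ref{lem:count} and~\ref{lem:track} therefore give
\[
\Reg\le Cn\Big\{J^3\Lambda+\Ac+\E\sum_{l,t}(\hat u_{lt}-u_{lt})^2\Big\}.
\]
The theorem follows from \eqref{eq:Q} and the definition of $\Lambda$. \qed

\subsubsection{Proof of Lemma~\ref{lem:level}}

In a selected period, the loss $f_t$ has gradient $(\Phi(\bm w_t'\bm\theta)-Y_t)\bm w_t$ and Hessian $\phi(\bm w_t'\bm\theta)\bm w_t\bm w_t'$. So in every period the gradient is bounded and $\nabla^2f_t\succeq c\,\nabla f_t\nabla f_t'$, which is exp-concavity. Summing \eqref{eq:flh} over the pieces gives
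\[
\sum_t\{f_t(\hat{\bm\theta}_t)-f_t(\bm\theta^\circ_t)\}\le Cd'NJ.
\]
Given the past, $\bm w_t$ and $u_t$, the $t$-th summand has mean $\pi\{D(\bm w_t'\hat{\bm\theta}_t,u_t)-D(\bm w_t'\bm\theta_t^\circ,u_t)\}$. Take expectations and apply \eqref{eq:breg}. \qed

\subsubsection{Proof of Lemma~\ref{lem:test}}

Fix a $j$-block $I$ that is not split, and fix $h\in\Hc$. For $t\in I$ and $l\le L$ put
\[
\Delta_{lt}=\one\{g_{lt}=j\}(h-h^\circ)(l,\bm z_{lt}),\qquad \xi_{lt}=Y^+_{lt}-\Phi(u_{lt}+b_{lt}),\qquad v_{lt}=\hat u_{lt}+b_{lt}^\circ .
\]
Let $X=\sum\Delta_{lt}^2$. Then $|\Delta_{lt}|\le B$ and $\E X=s_j\|h-h^\circ\|^2$. By the definition of $D$,
\begin{equation}\label{eq:expand}
\Lc_I(h)-\Lc_I(h^\circ)=\sum_{\mathcal C_I}D(v_{lt}+\Delta_{lt},v_{lt})+\sum_{\mathcal C_I}\{\Phi(v_{lt})-\Phi(v_{lt}-e_{lt})\}\Delta_{lt}-\sum_{\mathcal C_I}\xi_{lt}\Delta_{lt}.
\end{equation}
The first sum lies in $[c_0X,X]$. The second is at most $c_0X/4+c_0^{-1}\sum_{\mathcal C_I}e_{lt}^2$ in absolute value.

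For the third sum, condition on the past and on the covariates and labels of period $t$. This fixes the base prices and the $\Delta_{lt}$, so Proposition~\ref{prop:net} applies to the vector $(\xi_{lt})_l$. Iterating over $t$ gives
\[
\E\exp\Big\{\eta\sum\xi_{lt}\Delta_{lt}-\eta^2\nu^2X/2\Big\}\le1\qquad\text{for all }\eta\in\mathbb R.
\]
Take $\eta=\pm c_0/(2\nu^2)$. With probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:conc1}
\Big|\sum\xi_{lt}\Delta_{lt}\Big|\le c_0X/4+2\nu^2\lambda/c_0 .
\end{equation}

The variables $\Delta_{lt}^2/B^2$ are independent and lie in $[0,1]$. On this interval $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So Chernoff's bound gives, with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:conc2}
\E X/2-B^2\lambda\le X\le2\,\E X+B^2\lambda .
\end{equation}

By Proposition~\ref{prop:net}, the map $(\bm\beta,\rho)\mapsto h_{\bm\beta,\rho}$ is Lipschitz for the supremum norm. Hence $\Hc$ has a $1/M$-net in that norm with at most $(CM)^{k+1}$ elements. There are at most $JT\le M^2$ blocks. Choose $C_\lambda$ so that $4e^{-\lambda}M^2(CM)^{k+1}\le1/M$. Let $\Omega$ be the event that \eqref{eq:conc1} and \eqref{eq:conc2} hold for all blocks that are not split and all $h$ in the net.

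Replacing any $h\in\Hc$ by its nearest net point changes $\Lc_I(h)$ by at most $1$, because $\ell$ is $1$-Lipschitz in its first argument. It changes $s_j\|h-h^\circ\|^2$ by at most $2B$, because $s_j\le M$. So there is a constant $C_0$ such that, on $\Omega$, for all clean blocks and all $h\in\Hc$,
\begin{equation}\label{eq:sandwich}
\frac{c_0}4s_j\|h-h^\circ\|^2-C_0\lambda\ \le\ \Lc_I(h)-\Lc_I(h^\circ)\ \le\ 4s_j\|h-h^\circ\|^2+C_0\lambda .
\end{equation}
Set
\[
\kappa_1=4C_0/c_0,\qquad \Gamma=4\kappa_1+2C_0,\qquad \kappa_2=\max\{B^2,\,4(\Gamma+C_0)/c_0\}.
\]
By \eqref{eq:sandwich} and minimality, $-C_0\lambda\le\Lc_I(\tilde h_I)-\Lc_I(h^\circ)\le0$. The left inequality of \eqref{eq:sandwich} at $\tilde h_I$ then gives (i). If $s_j\|\hat h-h^\circ\|^2\le\kappa_1\lambda$, then $\Lc_I(\hat h)-\Lc_I(\tilde h_I)\le(4\kappa_1+2C_0)\lambda=\Gamma\lambda$, which proves (ii). Under the hypothesis of (iii), $\Lc_I(\hat h)-\Lc_I(\tilde h_I)\ge\Lc_I(\hat h)-\Lc_I(h^\circ)>\Gamma\lambda$. \qed

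\subsubsection{Proof of Lemma~\ref{lem:count}}

\emph{Step 1: a sampling identity.} For a $j$-block $I$, write $\omega_I=\omega_j$, and let $\gamma_I$ be the value of $\gamma(K_j)$ at its start. The counter $K_j$ does not change again before the turn of $I$. Realize the audit decision as $\{\Xi_I\le\omega_I\gamma_I\}$, where the $\Xi_I$ are independent and uniform on $[0,1]$.

Until the turn of $I$, the variable $\Xi_I$ affects only the prices posted on $\mathcal C_I$. The sales in those cells are used neither by the level learners nor by any other block. So, up to the turn of $I$, the estimates, counters, base prices and variables $Y_{lt}^+$ are functions of randomness other than $\Xi_I$. Integrating over $\Xi_I$ first, we get
\begin{equation}\label{eq:ips}
\E\big[\gamma_I^{-1}\one\{I\text{ is audited}\}\one_E\big]=\omega_I\Prob(E)\qquad\text{for }E=\{I\text{ fails}\}\text{ or }E=\{I\text{ is biased}\}.
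\end{equation}
The label $g_{lt}$ is independent of $e_{lt}$. By Markov's inequality,
\[
\Prob(I\text{ is biased})\le\frac{\pi_j}{\lambda}\,\E\sum_{t\in I}\sum_le_{lt}^2.
\]
Since $\omega_j\pi_j=1/(2J)$, summing over the blocks of all scales gives
\begin{equation}\label{eq:biased}
\sum_I\omega_I\Prob(I\text{ is biased})\le\frac Q{2\lambda}.
\end{equation}

\emph{Step 2: counting updates.} Work on $\Omega$, and call an update clean if its block is clean. Let $N_b$ be the number of audited biased blocks. At most $(S-1)J$ blocks are split, so at most $(S-1)J+N_b$ updates are not clean. By parts (i) and (ii) of Lemma~\ref{lem:test}, a clean update in period $t$ decreases $\|\hat h-h_t^\circ\|$.

Consider two consecutive clean updates of the same scale $j$, in periods $t_1<t_2$. Suppose that $h^\circ_t$ is constant on $[t_1,t_2]$ and that all updates between the two are clean. By (i), we have $s_j\|\hat h-h^\circ\|^2\le\kappa_1\lambda$ just after the first. This inequality persists until the second, which contradicts (ii). So each such pair is separated by a change of $h_t^\circ$ or by an update that is not clean.

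Scale $j$ therefore has at most $S+(S-1)J+N_b$ clean updates. Adding its other updates, we find
\[
K+1\le S+1+2(S-1)J+2N_b\le3SJ+2N_b .
\]
Hence $K+1\le6SJ$ or $K+1\le4N_b$. Since $\gamma_I\le\gamma(K)$ for every block, in both cases
\[
\chi\le6LSJ+\sqrt{6MSJ/\lambda}+4\sum_I\gamma_I^{-1}\one\{I\text{ is audited and biased}\}\qquad\text{on }\Omega.
\]
Off $\Omega$ we use $K\le T$, which gives $\chi\le2M$. By \eqref{eq:ips} and \eqref{eq:biased},
\[
\lambda\,\E\chi\le6\lambda LSJ+\sqrt{6\lambda MSJ}+2Q+2\lambda\le C\Lambda .
\]

\emph{Step 3: counting mark-ups.} The labels within $I$ are independent of the decision to audit $I$. So the expected number of marked-up cells is
\[
\sum_j\sum_{j\text{-blocks }I}\E[\omega_j\gamma_I]\,\pi_jLm_j\le\frac M2\,\E\gamma(K).
\]
Finally, $M\gamma(K)\le\lambda\chi$ because $\gamma(K)^2\le\lambda(K+1)/M$. \qed

\subsubsection{Proof of Lemma~\ref{lem:track}}

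Put $\delta_t=\|\hat h_t-h_t^\circ\|^2$, and $\varrho_j=2\kappa_2J\lambda2^{-j}$ for $0\le j\le J$. Then $\delta_t\le B^2\le\varrho_0$, and $\varrho_j=\kappa_2\lambda/s_j$ for $j\ge1$. The complement of $\Omega$ contributes at most $B^2$ to $\E\sum_tL\delta_t$. The periods with $\delta_t\le\varrho_J$ contribute at most $M\varrho_J\le2\kappa_2J\lambda$.

Every other period satisfies $\varrho_j<\delta_t\le\varrho_{j-1}$ for exactly one $j$. Charge $L\delta_t$ to the block or leftover interval of scale $j$ that contains $t$. Such an interval receives in total at most
\[
Lm_j\varrho_{j-1}=4\kappa_2J\lambda\,\omega_j .
\]
Give each interval of scale $j$ the weight $\omega_j\le L$. It remains to bound the expected total weight of the charged intervals on $\Omega$. Each of them is of at least one of the following kinds.
\begin{enumerate}[label=(\alph*)]
\item It is a leftover interval or a split block. Each scale has at most $S$ of these, so their weight is at most $LJS$.
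\item It is a block during which an update occurs before its own turn. There are at most $JK$ updates, and each falls in at most one block per scale. The weight is at most $LJ^2K\le J^2\chi$.
\item It is a biased block. By \eqref{eq:biased}, the expected weight is at most $Q/(2\lambda)$.
\item It is a block that fails.
\end{enumerate}
Indeed, a charged block that is not of kinds (a)--(c) is clean, and the estimate at its turn equals $\hat h_t$ for a period $t$ of the block with $s_j\delta_t>\kappa_2\lambda$. It fails by Lemma~\ref{lem:test}(iii).

By \eqref{eq:ips}, the expected weight of all failing blocks equals the expected sum of $\gamma_I^{-1}$ over all updates. The $i$-th update of any scale has $\gamma_I=\gamma(i-1)$. So this sum is at most
\[
J\sum_{i=1}^K\Big(L+\sqrt{\frac M{\lambda i}}\Big)\le J\big(LK+2\sqrt{MK/\lambda}\big)\le3J\chi .
\]
Collecting the terms and applying Lemma~\ref{lem:count},
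\[
\E\sum_tL\delta_t\le CJ\lambda\big\{LJS+J^2\E\chi+Q/\lambda\big\}\le CJ^3\Lambda .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Three families of demand curves.} Write $V_l=V_l(\rho)$. Take $\bm x_{lt}=(V_l/\bar V)\bm e_1$, and parameters of the form $\bm\mu=\bar Va\,\bm e_1$. In the rescaled price $y=p/V_l$, the revenue per customer is $V_l\,y\,\Phi(a+\beta y)$. So the optimal $y$ is the same in all segments. It solves $-\beta y-\psi(a+\beta y)=0$.

Let $\beta_0=-(R+c_\beta)/2$, and let $y_0>0$ be the optimum at $(a,\beta)=(0,\beta_0)$. For a direction
\[
(v_a,v_\beta)\in\{(y_0,-1),\ (0,1),\ (1,0)\},
\]
let $y(s)$ be the optimum at $(a,\beta)=(sv_a,\beta_0+sv_\beta)$. The left side of the optimality equation has positive derivative in $y$. Its derivative in $s$ at $(s,y)=(0,y_0)$ is
\[
-v_\beta y_0-\psi'(\beta_0y_0)(v_a+v_\beta y_0).
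\]
This is nonzero in all three cases, because $\psi'>0$. By the implicit function theorem there is a constant $s_0>0$ with $|y(s)-y_0|\ge cs$ on $[0,s_0]$. Decrease $s_0$ so that these parameters obey Assumption B and $s_0\max(1,\bar V,\bar Vy_0)\le1$.

\emph{Parameter sequences.} Fix an integer $S\in[1,T]$ and $\Delta\in(0,s_0]$. Let $m=\lfloor T/S\rfloor$, so that $M/(2S)\le Lm\le M/S$. For $\bm\upsilon\in\{0,1\}^S$, use $s=\Delta\upsilon_i$ on the $i$-th stretch of $m$ periods, and keep the last value until time $T$. The total variations of $\beta_t$ and $\bm\mu_t$ are each at most $(S-1)\Delta/s_0$. In the second direction $\bm\mu_t$ is constant, and in the third $\beta_t$ is constant.

\emph{One stretch.} Fix $i$ and the other coordinates of $\bm\upsilon$. Add to the history the latent vectors $(\alpha_{lt}+\beta_tp_{lt}+\bm x_{lt}'\bm\mu_t)_{l\le L}$. Let $\Prob_0$ and $\Prob_1$ be the laws of this history up to the end of stretch $i$, for $\upsilon_i=0$ and $\upsilon_i=1$.

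Given the latent vector, the law of the sales does not depend on the parameters. Given the past and the prices, the latent vector is Gaussian, with precision matrix $\tau^{-2}(\bm I-\rho\bm W)'(\bm I-\rho\bm W)\preceq4\tau^{-2}\bm I$. During the stretch its means under the two hypotheses differ by $\Delta V_l(v_a+v_\beta y_{lt})$, where $y_{lt}=p_{lt}/V_l$. By the chain rule,
\begin{equation}\label{eq:kl}
\KL(\Prob_0,\Prob_1)\le C\Delta^2\,\E_0\sum(v_a+v_\beta y_{lt})^2 .
\end{equation}
Here and below, sums run over the cells of the stretch.

Let $X_0=\sum(y_{lt}-y_0)^2$ and $X_1=\sum(y_{lt}-y(\Delta))^2$. By Proposition~\ref{prop:price}, the regrets on the stretch under the two hypotheses are at least $cn\E_0X_0$ and $cn\E_1X_1$. On every history, $X_0+X_1\ge cLm\Delta^2$. The inequality $\int\min(d\Prob_0,d\Prob_1)\ge\frac12e^{-\KL(\Prob_0,\Prob_1)}$ \citep[Lemma 2.6]{T09} then gives
\begin{equation}\label{eq:two}
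\E_0X_0+\E_1X_1\ge c\,Lm\Delta^2e^{-\KL(\Prob_0,\Prob_1)}.
\end{equation}

\emph{The first two terms.} Use the direction $(y_0,-1)$, with
\[
S=\max\{1,\lfloor C_{\min}^{4/5}M^{1/5}\rfloor\},\qquad\Delta=s_0(S/M)^{1/4}.
\]
The condition $C_{\max}\le T/\sqrt L$ gives $S\le T$. The variations vanish if $S=1$, and otherwise they are at most $S^{5/4}M^{-1/4}\le C_{\min}$. In this direction \eqref{eq:kl} reads $\KL\le C\Delta^2\E_0X_0$. So either $\E_0X_0\ge\Delta^{-2}$, or $\KL\le C$ and we apply \eqref{eq:two}. In both cases $\E_0X_0+\E_1X_1\ge c\sqrt{M/S}$.

Average over uniform $\bm\upsilon$ and sum over $i$. Some $\bm\upsilon$ then has
\[
\Reg\ge cn\sqrt{SM}\ge cn\{\sqrt M+C_{\min}^{2/5}M^{3/5}\}.
\]

\emph{The third term.} Use the direction $(0,1)$ if $C_\beta\ge C_\mu$, and $(1,0)$ otherwise. Take
\[
S=\max\{1,\lfloor C_{\max}^{2/3}M^{1/3}\rfloor\}\le T,\qquad\Delta=s_0(S/M)^{1/2}.
\]
The moving parameter has variation zero if $S=1$, and at most $S^{3/2}M^{-1/2}\le C_{\max}$ otherwise. Since prices are bounded, \eqref{eq:kl} gives $\KL\le C\Delta^2Lm\le C$. So the right side of \eqref{eq:two} is at least a constant. Averaging as before gives $\Reg\ge cnS\ge cnC_{\max}^{2/3}M^{1/3}$ for some $\bm\upsilon$.

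The larger of the two lower bounds is at least half of their sum. \qed

\section{Proofs of the Remaining Results}\label{app:other}

\subsection{Proof of Proposition~\ref{prop:net}}

The Neumann series gives $\|(\bm I-\rho\bm W)^{-1}\|_{\rm op}\le1/\varepsilon$, and hence the bounds on $V_l$. By the resolvent identity,
\[
\|(\bm I-\rho\bm W)^{-1}-(\bm I-\tilde\rho\bm W)^{-1}\|_{\rm op}\le\varepsilon^{-2}|\rho-\tilde\rho|.
\]
The Lipschitz bound follows, since $V_l(\rho)$ is the Euclidean norm of the vector $(\sigma,\tau\bm e_l'(\bm I-\rho\bm W)^{-1})$.

Given $\bm\zeta_t$, the $Y_{lt}$ are independent and lie in $[0,1]$. Their means are $\Phi((\alpha_{lt}+o_l)/\sigma)$ for fixed numbers $o_l$. Put $f(\bm\zeta_t)=\sum_lv_l\Phi((\alpha_{lt}+o_l)/\sigma)$. Hoeffding's lemma gives
\[
\E\Big[\exp\Big\{\sum_lv_lY_{lt}\Big\}\,\Big|\,\bm\zeta_t\Big]\le\exp\{f(\bm\zeta_t)+\|\bm v\|^2/8\}.
\]
The function $f$ is Lipschitz with constant $A=\tau\|\bm v\|/(\sigma\varepsilon)$. For an $A$-Lipschitz function of a standard Gaussian vector, $\E e^{f-\E f}\le e^{A^2/2}$ \citep[Theorem 5.5]{BLM13}. Together the two bounds give the claim. \qed

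\subsection{Proof of Proposition~\ref{prop:price}}

We drop the subscripts. The formula $\psi(v)=\int_0^\infty e^{vs-s^2/2}\,ds$ shows that $\psi$ is smooth, with $\psi>0$ and $\psi'>0$. Hence $F'(p)=-b\{1+\psi'(a+bp)\}\ge b_*$. Also $F(0)<0$ and $F(P)\ge b_*P-\psi(B)=0$.

Since $r'(p)=-\phi(a+bp)F(p)$, the root $p^*$ maximizes $r$. On $[0,p_{\max}]$, both $\phi(a+bp)$ and $F'(p)$ lie between positive constants. Integrating $r'$ gives
\[
c(p-p^*)^2\le r(p^*)-r(p)\le C(p-p^*)^2.
\]
It remains to note that $|p-p^*|\le|F(p)|/b_*$. \qed

\subsection{Proof of Corollary~\ref{cor:q}}\label{app:q}

If $\Vc+\Vc'=0$, take $S=S'=1$ and $\Ac=0$. Otherwise put
\[
\delta'=\big(\bar d(\Vc+\Vc')/T\big)^{1/(2+q)},\qquad\delta=\max\big\{\delta',(k\Vc/M)^{1/(4+q)}\big\}.
\]
Approximate $(\bm\beta_t,\rho_t)$ by its value at the start of the current piece, and start a new piece as soon as the distance from that value exceeds $\delta$. Consecutive starting values are more than $\delta$ apart, so $S\le1+\Vc/\delta^q$. The same construction for $\bm\mu_t$, with threshold $\delta'$, gives $S'\le1+\Vc'/\delta'^q$.

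By Proposition~\ref{prop:net}, $a_{lt}$ and $b_{lt}$ are Lipschitz in the parameters, so $\Ac\le CM\delta^2$. By the choice of the thresholds,
\[
\sqrt{kSM}\le\sqrt{kM}+M\delta^2,\qquad\bar dL(S+S')\le2\bar dL+M\delta'^2 .
\]
Theorem~\ref{thm:main} gives $\Reg\le CnJ^5\{\sqrt{kM}+\bar dL+M\delta^2\}$, which implies the claim. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The lower bound is Theorem~\ref{thm:lower}. If $C_\beta\le C_\mu$, the upper bound is \eqref{eq:headline}. Suppose now that $C_\rho\le C_\mu<C_\beta$, and put
\[
\gamma=\tfrac12\max\{T^{-1/2},(C_\mu/T)^{2/5}\}\le\tfrac12 .
\]
Run two copies of FLH in each segment. In each cell, with probability $\gamma$, post the price $0$ and train the first copy. It has features $\bm x_{lt}$ and the ball of radius $B$ as its domain, and it produces estimates $\hat a_{lt}$ of $a_{lt}$. Otherwise post the price $\bar p_{lt}$ defined next and train the second copy, which has features $\bm w_{lt}(\bar p_{lt})$ and domain $\mathcal K$.

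Drop the subscripts, and let $u(p)=a+bp$ and $\hat u(p)=\bm w(p)'\hat{\bm\theta}$. Then $F(p)=a-u(p)-\psi(u(p))$. We estimate it by the continuous function
\[
\hat F(p)=\hat a-\hat u(p)-\psi(\hat u(p)).
\]
Let $\bar p$ be the smallest root of $\hat F$ in $[0,P]$, if there is one. Otherwise let $\bar p=0$ when $\hat F$ is positive on $[0,P]$, and $\bar p=P$ when it is negative. Since $F(0)<0\le F(P)$, in every case
\[
|F(\bar p)|\le|F(\bar p)-\hat F(\bar p)|\le|\hat a-a|+C|\hat u(\bar p)-u(\bar p)| .
\]

The true parameters of the two learners are $\bm\mu_t/V_l(\rho_t)$ and $\bm\theta_{lt}$. Their total variations are at most $CC_\mu$ and $CC_\beta$. Approximate them as in Appendix~\ref{app:q}, with thresholds $\delta=\sqrt\gamma$ and $\delta'=(C_\beta/T)^{1/3}$. Apply Lemma~\ref{lem:level} with $\pi=\gamma$ and with $\pi=1-\gamma$. Together with Proposition~\ref{prop:price}, this gives
\[
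\Reg\le CnL\Big\{\gamma T+\frac{dJ}\gamma\Big(1+\frac{C_\mu}\delta\Big)+T\delta^2+dJ\Big(1+\frac{C_\beta}{\delta'}\Big)+T\delta'^2\Big\}.
\]
The right side is at most $CnLdJ\{\sqrt T+C_\mu^{2/5}T^{3/5}+C_\beta^{2/3}T^{1/3}\}$. \qed

\subsection{Proof of Proposition~\ref{prop:unpooled}}

Use the construction of Appendix~\ref{app:lower} in the direction $(y_0,-1)$, with
\[
S=\max\{1,\lfloor C_{\min}^{4/5}T^{1/5}\rfloor\},\qquad\Delta=s_0(S/T)^{1/4}.
\]
Fix a segment $l$. Under an unpooled policy its prices depend only on its own history. Its shocks $\alpha_{lt}$ are independent Gaussian variables with variance $\tau^2\|\bm e_l'(\bm I-\rho\bm W)^{-1}\|^2\ge\tau^2/4$.

Hence \eqref{eq:kl} and \eqref{eq:two} hold for the history of this segment alone, with $m$ in place of $Lm$. Averaged over uniform $\bm\upsilon$, the regret in segment $l$ is at least $cn\sqrt{ST}$. The law of $\bm\upsilon$ does not depend on $l$, so the averaged total regret is at least $cnL\sqrt{ST}$. This proves the claim. \qed

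\end{document}
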